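# THE LAVRENTIEV PHENOMENON IN BOUNDARY CONTROL PROBLEMS WITH CONVEX COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** For boundary control of the heat equation in a smooth bounded domain of $\mathbb R^n$, $n\ge3$, we construct quadratic tracking costs whose infimum cannot be approached by bounded controls. With Dirichlet control and quadratic control cost, this happens in $L^p(0,T;L^2(\Gamma))$ for each $2\le p<4$, for a moving observation set and a weight unbounded in time. The exponent $4$ is sharp. With a fixed observation set and control cost $|u|^m$, $m\ge1$, it can happen exactly when $m<2-2/n$ (Dirichlet) or $m<2(n-1)/(n+2)$ (Neumann). In the examples with quadratic control cost or with $m>1$, the optimality system has a continuum of solutions of finite cost.

## 1. INTRODUCTION

In [2] Barbu obtained a necessary and sufficient maximum principle for convex boundary control problems. For the heat equation with Dirichlet control, it characterizes optimality among controls in $L^p(0,T;L^2(\Gamma))$, $p>8$. The estimate of Washburn [15] lowers $8$ to $4$.

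However, the state is defined for every summable control, and the cost may be finite far outside this class. In the example (4.14) of [2], for instance, the state cost $g(x,y)$ has quadratic growth while the control cost $h(u)$ is merely superlinear. We determine how far the class of controls can be enlarged before the value of the problem changes.

For the costs considered in Theorem 1, the value is the same for all $p\ge4$. If $n\ge3$, it can drop at any $p\in[2,4)$, even for a linear-quadratic problem with time-dependent weight that is covered by [2].

For nonnegative costs of the type (4.14), the answer depends on the dimension (Theorem 2). If $n\le2$, summable controls never do better than bounded ones. If $n\ge3$, the same holds when $h$ grows at least like $|u|^{2-2/n}$, and it fails for every smaller power. The critical power is also found for Neumann control and, when $n\ge3$, for time-dependent $g$. Beyond these limits the maximum principle ceases to be sufficient (Theorem 3).

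Maximum principles for Dirichlet control have since been developed for bounded controls [1], and for $L^2$ controls with bounded observation operators [10], [11]. There the running cost is continuous on the control space, which excludes a gap. Flandoli's counterexample [5] concerns a different defect, nonexistence of an optimal control for a terminal cost.

Lavrentiev gaps for convex integrals of the gradient go back to Zhikov [16]; see [4] and [3] for sharp ranges of exponents. They also arise in control problems with a degenerate state equation [8]. From [16] and [3] we borrow two ideas: a functional separating regular from singular competitors produces a gap, and non-density produces several solutions of the Euler equation. We know of no earlier gap for boundary control of the heat equation with a quadratic state cost.

The checkerboard constructions of those papers are not available here, because every state is analytic in $x$. We use instead a singular solution whose nodal set consists of two sheets twisting around the normal at a boundary point. The twist forces any solution that is small near the sheets to keep an almost constant ratio to the singular one along the normal. Ratios of harmonic functions with common zeros are studied in [14] and [13], and a different rigidity of nodal sets, at conical points, in [7]. We do not use those results.

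The following notation is used throughout.

1° $\Omega\subset\mathbb R^n$ is a bounded domain with $C^\infty$ boundary $\Gamma$ and outward normal $\nu$. We put $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$ and $U_p=L^p(0,T;L^2(\Gamma))$.

2° For a weight $a\ge0$ on $Q$, the space $L^2(a)$ has the norm $\|w\|_a=(\int_Q aw^2)^{1/2}$.

3° A *caloric* function is a solution of $w_t=\Delta w$. By *interior estimates* we mean the bounds for all its derivatives in a cylinder, in terms of its $L^1$ norm in a larger cylinder with the same top time ([6], §2.3.3).

4° $C$ and $c$ denote various positive constants, and $r'$ is the exponent conjugate to $r$.

## 2. THE CONTROL SYSTEMS

We consider the system

$$y_t-\Delta y=0\ \text{ in }Q,\qquad \tau y=u\ \text{ on }\Sigma,\qquad y(0)=y^0\in L^2(\Omega),\tag{2.1}$$

in two cases.

*Dirichlet control.* Here $\kappa=0$, $\tau y=y|_\Gamma$ and $\tau^*\psi=-\partial\psi/\partial\nu$.

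*Neumann control.* Here $\kappa=1$, $\tau y=\partial y/\partial\nu$ and $\tau^*\psi=\psi|_\Gamma$.

Let $A$ be the Laplacian with the condition $\tau y=0$, and let $S(t)=e^{tA}$. The adjoint system is

$$\psi_t+\Delta\psi=q\ \text{ in }Q,\qquad \tau\psi=0\ \text{ on }\Sigma,\qquad\psi(T)=0.\tag{2.2}$$

If $q$ is bounded, so is $\tau^*\psi$. Therefore the identity

$$\int_Q q\,Ku=-\int_\Sigma u\,\tau^*\psi,\qquad q\in L^\infty(Q),\tag{2.3}$$

which holds for smooth solutions, extends the solution operator $K$ with zero initial value continuously from $L^1(\Sigma)$ to $L^1(Q)$. The state is $y^u=S(\cdot)y^0+Ku$.

The operator $K$ commutes with delays in time and maps $L^\infty(\Sigma)$ into $L^\infty(Q)$. We extend $u$ and $Ku$ by zero for $t<0$. Then $Ku$ is caloric in $\Omega\times(-\infty,T)$.

The trace inequality $\|\tau^*\psi\|^2_{L^2(\Gamma)}\le C\|\psi\|_{H^1}\|\psi\|_{H^2}$ gives $\|\tau^*S(t)\|_{L^2(\Omega)\to L^2(\Gamma)}\le Ct^{-3/4}$. Hence, as in [15],

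$$\|Ku(t)\|_{L^2(\Omega)}\le C\int_0^t(t-s)^{-3/4}\|u(s)\|_{L^2(\Gamma)}\,ds.\tag{2.4}$$

The same bound shows that, for bounded $u$, (2.3) holds for all $q\in L^1(0,T;L^2(\Omega))$.

Let $Bf$ be the solution of $v-\Delta v=0$, $\tau v=f$, so that $B^*=\tau^*(I-A)^{-1}$. If $u\in C^1([0,T];L^1(\Gamma))$ and $u(0)=0$, then, as in formula (2.7) of [2],

$$Ku=Bu+Zu,\qquad Zu(t)=\int_0^tS(t-s)B\big(u(s)-u'(s)\big)\,ds.\tag{2.5}$$

The critical exponents will be the values at $N=n$ and $N=n+2$ of

$$m_*(N)=\frac{2(N-1)}{N+2\kappa}.\tag{2.6}$$

**LEMMA 1.** *Let $m>1$. If $m\ge m_*(n+2)$, then $K$ is continuous from $L^m(\Sigma)$ to $L^2(Q)$. If $m\ge m_*(n)$, then $B$ is continuous from $L^m(\Gamma)$ to $L^2(\Omega)$. The last assertion also holds for $m=1$ when $m_*(n)<1$.*

*Proof.* The adjoint of $K$ is $q\mapsto-\tau^*\psi$, and $\psi\in H^{2,1}(Q)$ for $q\in L^2(Q)$. By the trace theorems [12], $\tau^*$ maps $H^{2,1}(Q)$ into $H^{\kappa+1/2,\,\kappa/2+1/4}(\Sigma)$, and $H^2(\Omega)$ into $H^{\kappa+1/2}(\Gamma)$.

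Take $N=n+2$ in the first case and $N=n$ in the second. By the parabolic and the ordinary Sobolev theorems, these spaces embed in $L^{m'}$ if $(N-1)(1/m-1/2)\le\kappa+1/2$, with strict inequality required when $m=1$. This inequality is $m\ge m_*(N)$. The lemma follows by duality. ∎

## 3. CONVEX COSTS AND THE MAIN RESULTS

The problem is to minimize

$$J(u)=\int_Q g(x,t,y^u)+\int_\Sigma h(u)\tag{P}$$

under the following hypotheses.

**(A)** $g$ is measurable in $(x,t)$ and convex in $y$, and $0\le g\le\beta(t)y^2+g_0(x,t)$ with $\beta\in L^1(0,T)$ and $g_0\in L^1(Q)$.

**(B)** $h:\mathbb R\to[0,+\infty]$ is convex and lower semicontinuous, and $h(0)=0$.

Write $V(\mathcal U)$ for the infimum of $J$ over a class $\mathcal U$ of controls, and put $V_\infty=V(L^\infty(\Sigma))$. No regularity is imposed on the state.

For $p>4$ we always have $V(U_p)=V_\infty$. Indeed, truncation of $u$ does not increase $h(u)$. By (2.4), $K$ maps $U_p$ continuously into $L^\infty(0,T;L^2(\Omega))$, where the state cost is convex and locally bounded, hence continuous. Thus $V_\infty$ is the value of the problem treated in [2].

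An *extremal* is a control $u\in L^1(\Sigma)$ with $J(u)<\infty$ for which there is $q\in L^1(0,T;L^2(\Omega))$ such that

$$q\in\partial_yg(x,t,y^u)\ \text{ a.e. in }Q,\qquad \tau^*\psi\in\partial h(u)\ \text{ a.e. on }\Sigma,\tag{3.1}$$

where $\psi$ solves (2.2). For $\kappa=0$ these are the conditions (4.19)–(4.22) of [2].

**THEOREM 1.** *Consider Dirichlet control. Let $2\le p<\infty$ and $1<r\le\infty$.*

*(i) If $4/p+2/r\le3$, then $V(U_p)=V_\infty$ whenever (A) and (B) hold with $\beta\in L^r(0,T)$.*

*(ii) Let $4/p+2/r>3$, $n\ge3$, $y^0=0$ and $h(u)=u^2$. There is a weight $a=\beta(t)1_{\mathcal O}$, with $\beta\in L^r(0,T)$ and $\mathcal O\subset Q$ open, which has the following property. For every $M>0$ there is $y_d\in C^\infty(\overline Q)$ such that, for $g=a(y-y_d)^2$,*

$$V(U_p)\le V_\infty-M.$$

**THEOREM 2.** *Consider Dirichlet or Neumann control, and assume (A) and (B) with $\beta$ constant. Put $N=n$ for the class of $g$ independent of $t$, and $N=n+2$ for the class of all $g$.*

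*(i) We have $V(L^1(\Sigma))=V_\infty$ in each of the following cases:*

- *$h(u)\ge c|u|^m-C$ for some $m>1$ with $m\ge m_*(N)$;*
- *$g$ is independent of $t$ and $m_*(n)\le1$.*

*(ii) Let $n\ge3$, $1\le m<m_*(N)$, $y^0=0$ and $c|u|-C\le h(u)\le C(1+|u|^m)$. There is a weight $a=1_{\mathcal O}$, with $\mathcal O\subset Q$ open, which has the following property. For every $M>0$ there is $y_d\in C^\infty(\overline Q)$ such that, for $g=a(y-y_d)^2$,*

$$V(L^m(\Sigma))\le V_\infty-M.$$

*If $N=n$, then $\mathcal O=\omega\times(0,T)$, the closure of $\omega$ meets $\Gamma$ in one point, and $y_d\in C_c^\infty(\omega)$.*

**THEOREM 3.** *Let $g=a(y-y_d)^2$ with $y_d\in L^2(a)$, and let $h(u)=|u|^m$ with $1<m<\infty$.*

*(i) Suppose that the hypotheses of Theorem 2(i) hold, or that those of Theorem 1(i) hold with $p=m=2$. Then there is exactly one extremal, and it is optimal in $L^1(\Sigma)$.*

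*(ii) Let $y^0=0$, and let $a$ be the weight of Theorem 1(ii), with $m=2$, or the weight of Theorem 2(ii). Then for every $y_d$ there is a continuum of extremals. Exactly one of them is optimal in $L^1(\Sigma)$.*

*(iii) In the situation of (ii), one can add to $a$ a continuous nonnegative function of $x$ and choose $y_d(x,t)\in L^2(a)$ so that the following holds. The control $0$ is an extremal, and it is the only optimal control in $U_P$ for every $P>4$. Yet there is $u_*\in L^m(\Sigma)$ with $J(\theta u_*)<J(0)$ for all small $\theta>0$.*

For example, take Dirichlet control in $\mathbb R^3$ and the cost

$$\int_0^T\!\!\int_\omega(y-y_d)^2+\int_\Sigma|u|^m .$$

If $m\ge4/3$, there is no gap for any $\omega$. If $1<m<4/3$, there are $\omega$ and a smooth $y_d$ for which there is a gap, and the optimal control lies outside the class of [2]. For an observation set that moves with time, $4/3$ is replaced by $8/5$.

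**Remark 1.** The costs in Theorem 1(ii) satisfy the hypotheses of [2], Theorem 1, in $U_P$ for every $P>8$ with $P'\le r$. (In condition (c) there, use the zero control.) Since $r$ can be taken close to $1$, the value of such a problem can drop on passing to $U_p$, for any given $p\in[2,4)$. By Theorem 1(i), it cannot drop for $p\ge4$. For controls in $L^2(\Sigma)$, the exact condition on the exponent of the weight is $r\ge2$. None of this contradicts [2], where the competitors are confined to $U_P$.

**Remark 2.** For $g$ independent of $t$, Theorem 2 settles every power $m\ge1$ in every dimension. The condition $m_*(n)\le1$ means $n\le2$ for Dirichlet control and $n\le4$ for Neumann control. For Dirichlet control with time-dependent $g$ and $n=1,2$, we do not decide whether the conditions in Theorems 1(i) and 2(i) are sharp.

## 4. TWISTED NODAL SETS

Let $n\ge3$. Write $x=(\zeta,\xi)$, where $\zeta=x_1+ix_2$ and $\xi=(x_3,\dots,x_n)$, and put $\partial_\zeta=\frac12(\partial_1-i\partial_2)$. The last basis vector, in either $x$-space or $\xi$-space, is denoted by $e$.

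Let $F$ be a smooth complex function of $(|\zeta|^2,\xi,t)$, defined near $(x,t)=(e,0)$, such that

$$\zeta^2F\ \text{is caloric},\qquad F(e,0)=1,\qquad \operatorname{Im}\nabla_\xi F(e,0)=\gamma e,\quad\gamma\ne0.\tag{4.1}$$

The function $Y=\operatorname{Re}(\zeta^2F)$ vanishes on the hypersurfaces

$$X_j(\rho,\xi,t)=(\rho e^{i\vartheta_j},\xi,t),\qquad \vartheta_j=\frac\pi4+\frac{j\pi}2-\frac12\arg F(\rho^2,\xi,t),\qquad j=0,1,2,3,$$

where $\rho$ is small and of either sign. The condition $\gamma\neq0$ says that these sheets turn as $x_n$ varies.

For a real caloric function $w$, define on $\{\zeta=0\}$

$$\phi=\partial_\zeta^2w/F .$$

For $w=Y$ we get $\phi=1$. The next lemma bounds the variation of $\operatorname{Re}\phi$ in the direction $e$ using only derivatives of $w$ *tangent* to the sheets.

**LEMMA 2.** *For every real $w$ caloric near $(e,0)$,*

$$|\partial_n\operatorname{Re}\phi(e,0)|\le C\max_{j,\ |I|\le4}|\partial^I(w\circ X_j)(0,e,0)| .$$

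*Proof.* Put $w^\sharp(\zeta,\xi,t)=\frac14\sum_j(-1)^jw(i^j\zeta,\xi,t)$. In the Taylor expansion of $w$, this average keeps only the monomials $\zeta^k\bar\zeta^l$ with $k-l\equiv2\pmod 4$. Hence

$$w^\sharp=\operatorname{Re}\big[\zeta^2(f_0+|\zeta|^2f_1)\big]+O(|\zeta|^6),\qquad f_0=\partial_\zeta^2w|_{\zeta=0}.$$

Write also $F=F_0+|\zeta|^2F_1+O(|\zeta|^4)$. Since $(\partial_1^2+\partial_2^2)(\zeta^3\bar\zeta)=12\zeta^2$, the heat equation gives

$$12f_1=(\partial_t-\Delta_\xi)f_0,\qquad 12F_1=(\partial_t-\Delta_\xi)F_0 .$$

As $f_0=\phi F_0$, it follows that

$$\frac{f_0+\rho^2f_1}{F}=\phi+\frac{\rho^2}{12}\Big(\phi_t-\Delta_\xi\phi-2\frac{\nabla_\xi F_0}{F_0}\cdot\nabla_\xi\phi\Big)+O(\rho^4).\tag{4.2}$$

On $X_0$ we have $\zeta^2=i\rho^2|F|/F$. Therefore

$$-\frac1{4|F|}\sum_j(-1)^j\,w\circ X_j=\rho^2\operatorname{Im}\frac{f_0+\rho^2f_1}{F}+O(\rho^6)=\rho^2A_2+\rho^4A_4+O(\rho^6).\tag{4.3}$$

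By (4.2), $A_2=\operatorname{Im}\phi$. By (4.1) and (4.2), at the point $(e,0)$,

$$2\gamma\,\partial_n\operatorname{Re}\phi=\big(\partial_t-\Delta_\xi-2\operatorname{Re}\nabla_\xi F_0\cdot\nabla_\xi\big)A_2-12A_4 .$$

The right side is a combination of derivatives of order at most four of the left side of (4.3). ∎

Let $D^*=\{|x-e|<\frac12,\ -1<t\le0\}$. Let $D=\{|x-e|<c_1,\ -c_1<t\le0\}$, with $c_1\le\frac14$, be a cylinder in which $F$ is defined.

**LEMMA 3.** *For every $L>0$ there is $C$ such that, for $0<\delta\le1$ and every real $w$ caloric in a neighbourhood of $D^*$,*

$$|\partial_n\operatorname{Re}\phi(e,0)|\le C\delta^{-3/4}\|w\|_{L^2(D\cap\{|Y|<\delta\})}+C\delta^{L}\|w\|_{L^1(D^*)} .$$

*Proof.* Fix $j$ and a spatial vector $\mathbf n$ transversal to $X_j$ at $(e,0)$. The map $(\rho,\xi,t,v)\mapsto X_j(\rho,\xi,t)+v\mathbf n$ is a local diffeomorphism. Let $\tilde w$ be $w$ in these coordinates.

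Put $\eta=\delta^{1/(4n+16)}\ge\delta$ and consider the box

$$\Pi=\{|\rho|\le c\eta,\ \ |\xi-e|\le c\eta,\ \ -c\eta\le t\le0,\ \ |v|\le c\delta\}.$$

For a small fixed $c$, its image lies in $D\cap\{|Y|<\delta\}$. Its volume is comparable to $\eta^n\delta$.

Let $\mathcal P$ be the Taylor polynomial of $\tilde w$ of degree $k-1\ge4$ at $(0,e,0,0)$. By interior estimates, $|\tilde w-\mathcal P|\le C\eta^k\|w\|_{L^1(D^*)}$ on $\Pi$. Rescale $\Pi$ to a fixed box and use the equivalence of norms on polynomials of degree less than $k$. For a derivative $\partial^I$ in $(\rho,\xi,t)$ with $|I|\le4$, this gives

$$\eta^4|\partial^I\tilde w(0,e,0,0)|\le C|\Pi|^{-1/2}\|\mathcal P\|_{L^2(\Pi)}\le C\eta^{-n/2}\delta^{-1/2}\|\tilde w\|_{L^2(\Pi)}+C\eta^k\|w\|_{L^1(D^*)} .$$

Now $\eta^{-4-n/2}\le\delta^{-1/4}$, and $\eta^{k-4}\le\delta^L$ for large $k$. Lemma 2 completes the proof. ∎

## 5. A SINGULAR CONTROL

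Let $n\ge3$. Choose coordinates so that $0\in\Gamma$ and $e$ is the inner normal there. Put $t_0=T/2$. Fix $0\le\mu\le1$ and $0<\varepsilon<1$, and set

$$\alpha=\frac n2+\mu+\varepsilon .$$

We treat two cases together.

*Stationary case, $\mu=0$.* Put $N=n$, $\beta=1$ and $R=|x|$.

*Moving case, $\mu>0$.* Put $N=n+2$, $\beta=|t-t_0|^{\mu-1}$ and $R=|x|+|t-t_0|^{1/2}$.

We assume that

$$\alpha+\kappa<N-1,\tag{5.1}$$

which means that $R^{-\alpha-\kappa}\in L^1(\Sigma)$. For a number $\gamma>0$ to be chosen, and for small $z>0$, let

$$\ell_z(w;t)=\operatorname{Re}\big[z^{\alpha+2-i\gamma}\,\partial_\zeta^2w(ze,t)\big].$$

Put $\Lambda_z(w)=T^{-1}\int_0^T\ell_z(w;t)\,dt$ in the stationary case, and $\Lambda_z(w)=\ell_z(w;t_0)$ in the moving case.

**PROPOSITION 1.** *There are $\gamma>0$, an open set $\mathcal O\subset Q$ and a control $u_*$ such that the following hold, with $a=\beta1_{\mathcal O}$ and $y_*=Ku_*$.*

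*(a) $|u_*|\le CR^{-\alpha-\kappa}$, $|y_*|\le CR^{-\alpha}$ and $y_*\in L^2(a)$.*

*(b) $\Lambda_z(y_*)\to1$ as $z\to0$.*

*(c) There are $C$ and $z_1>0$ such that, for $0<z\le z_1$ and every $w=Ku$ with $u\in L^\infty(\Sigma)$,*

$$|\Lambda_z(w)|\le Cz^{\varepsilon/4}\Big(\|w\|_a+\big\||x|^\alpha w\big\|_{L^1(Q)}\Big).\tag{5.2}$$

*The set $\mathcal O$ contains $(ze,t_0)$ for small $z$. In the stationary case $\mathcal O=\omega\times(0,T)$, with $\overline\omega\cap\Gamma=\{0\}$.*

*Proof.* **The profile.** Let $G(x,t)=t^{-n/2-2}e^{-|x|^2/4t}$ for $t>0$, and $G=0$ for $t\le0$. The function $\zeta^2G$ is a multiple of $(\partial_1+i\partial_2)^2$ applied to the heat kernel, so it is caloric away from the origin.

For $s>0$ define, in the stationary case,

$$G_s(x,t)=\int_0^\infty G(x+se,\sigma)\,d\sigma=c_n|x+se|^{-n-2},\qquad G_s^*(x,t)=\int_0^tG(x+se,\sigma)\,d\sigma .$$

In the moving case define

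$$G_s(x,t)=G(x+se,t+s^2),\qquad G_s^*(x,t)=G_s(x,t-t_0).$$

For $x_n>0$ put

$$F(x,t)=c_\gamma\int_0^\infty s^{N-\alpha-1+i\gamma}\,G_s(x,t)\,ds .$$

We have $0<\alpha<N$ and $G_s\le C(|x|+s)^{-N-2}$, with corresponding bounds for derivatives. Hence $F$ is a smooth function of $|x'|^2$, $x_n$ and $t$, where $x'=(x_1,\dots,x_{n-1})$.

At $(e,0)$ the integral is positive for $\gamma=0$. Fix a small $\gamma>0$ for which it is still nonzero, and choose $c_\gamma\in\mathbb C$ so that $F(e,0)=1$. A change of variable gives

$$F(zx,z^2t)=z^{-\alpha-2+i\gamma}F(x,t).\tag{5.3}$$

This and the symmetry in $x'$ prove (4.1).

Put $Y=\operatorname{Re}(\zeta^2F)$ and $\Phi_z(\zeta,\xi)=(z^{1-i\gamma/2}\zeta,z\xi)$. The map $\Phi_z$ is a dilation composed with a rotation, and by (5.3)

$$Y(\Phi_zx,z^2t)=z^{-\alpha}Y(x,t).\tag{5.4}$$

**The observation set.** Choose $c_0<1$ so that $|F|\ge\frac12$ when $x_n=1$, $|x'|\le c_0$ and $|t|\le c_0$. Choose $z_0<\frac14$ with $z_0^2<T/4$ and $\{|x'|\le x_n,\ 0<x_n\le z_0\}\subset\Omega$.

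Let $\mathcal C$ be the set of $(x,t)\in Q$ with $|x'|<c_0x_n$ and $0<x_n<z_0$. In the moving case we also require $|t-t_0|<c_0x_n^2$. Define

$$\mathcal O=\{(x,t)\in\mathcal C:\ |Y(x,t-t_0)|<x_n^{\varepsilon-\alpha}\}.$$

Since $Y=0$ for $\zeta=0$, this set has the properties stated after (c).

Fix $t$ and consider the points of $\mathcal O$ with $\lambda<x_n\le2\lambda$. Write $\zeta=\rho e^{i\vartheta}$. Then $Y=\rho^2|F|\cos(2\vartheta+\arg F)$, where $F$ does not depend on $\vartheta$ and $|F|\ge c\lambda^{-\alpha-2}$. For fixed $(\rho,\xi)$, the admissible angles therefore have measure at most $C\min(1,\lambda^{2+\varepsilon}/\rho^2)$. Integration gives

$$\big|\{x:\ (x,t)\in\mathcal O,\ \lambda<x_n\le2\lambda\}\big|\le C\lambda^{n+\varepsilon}\log(1/\lambda).\tag{5.5}$$

**Proof of (a) and (b).** Choose $s_0<\sqrt{t_0}$ so that $\operatorname{dist}(-se,\Omega)=s$ for $0<s\le s_0$. Then $|x+se|\ge(|x|+s)/3$ on $\overline\Omega$, and consequently

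$$|G_s^*|\le C(R+s)^{-N-2},\qquad|\nabla_xG_s^*|\le C(R+s)^{-N-3}\quad\text{on }\overline Q.$$

Define

$$F_*=c_\gamma\int_0^{s_0}s^{N-\alpha-1+i\gamma}G_s^*\,ds,\qquad y_*=\operatorname{Re}(\zeta^2F_*),\qquad u_*=\tau y_* .$$

The preceding bounds give $|y_*|\le CR^{-\alpha}$ and $|u_*|\le CR^{-\alpha-\kappa}$. Each $\zeta^2G_s^*$ is caloric and smooth on $\overline Q$, with zero initial value. By (5.1), the integral defining $u_*$ converges absolutely in $L^1(\Sigma)$. Hence $y_*=Ku_*$.

In the stationary case,

$$0\le G_s-G_s^*\le C\min\big\{(|x|+s)^{-n-2},\,t^{-(n+2)/2}\big\}\le Ct^{-\varepsilon/2}(|x|+s)^{-n-2+\varepsilon}.$$

In both cases, the part $s>s_0$ of the integral defining $F$ is bounded. Thus

$$|F_*(x,t)-F(x,t-t_0)|\le Ct^{-\varepsilon/2}x_n^{\varepsilon-\alpha-2}\quad\text{in }\mathcal C.\tag{5.6}$$

Since $\partial_\zeta^2y_*(ze,t)=F_*(ze,t)$, (5.3) and (5.6) give $\Lambda_z(y_*)=1+O(z^\varepsilon)$. This is (b).

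By (5.6) and the definition of $\mathcal O$, we have $|y_*|\le Ct^{-\varepsilon/2}x_n^{-n/2-\mu}$ in $\mathcal O$. The integral of $\beta(t)t^{-\varepsilon}$ over the times for which the set in (5.5) is nonempty is at most $C\lambda^{2\mu}$. So the layer $\lambda<x_n\le2\lambda$ contributes at most $C\lambda^\varepsilon\log(1/\lambda)$ to $\|y_*\|_a^2$. Summing over dyadic $\lambda$ completes (a).

**Proof of (c).** Let $0<z\le z_1=z_0/2$. Take any $t\in(0,T)$ in the stationary case, and $t=t_0$ in the moving case. The function

$$w_z(x,\sigma)=z^\alpha w(\Phi_zx,\,t+z^2\sigma)$$

is caloric near $D^*$. By (5.3), its function $\phi$ satisfies $\operatorname{Re}\phi(\lambda e,0)=\ell_{\lambda z}(w;t)$.

Apply Lemma 3 with $c_1=c_0/4$ and $\delta=2^{-\alpha}z^\varepsilon$. With $E=D\cap\{|Y|<\delta\}$, we obtain

$$|z\,\partial_z\ell_z(w;t)|\le Cz^{-3\varepsilon/4}\|w_z\|_{L^2(E)}+Cz^{L\varepsilon-n-2}\big\||x|^\alpha w\big\|_{L^1(Q)}.\tag{5.7}$$

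By (5.4), the map $(x,\sigma)\mapsto(\Phi_zx,t+z^2\sigma)$ sends each point of $E$ either into $\mathcal O$ or to a nonpositive time, where $w=0$.

In the moving case $\beta\ge z^{2\mu-2}$ on the image of $E$, so

$$\|w_z\|^2_{L^2(E)}\le z^{2\alpha-n-2}z^{2-2\mu}\|w\|_a^2=z^{2\varepsilon}\|w\|_a^2 .$$

In the stationary case,

$$\int_0^T\|w_z\|_{L^2(E)}^2\,dt\le z^{2\alpha-n}\int_0^T\!\!\int_{-1}^0\|w(t+z^2\sigma)\|^2_{L^2(\omega)}\,d\sigma\,dt\le z^{2\varepsilon}\|w\|_a^2 .$$

Take $L$ large in (5.7). In the stationary case, integrate in $t$ and use the Schwarz inequality. In both cases $|z\,\partial_z\Lambda_z(w)|$ is then bounded by the right side of (5.2).

Finally, $w$ is bounded, so interior estimates give $|\Lambda_z(w)|\le Cz^\alpha\|w\|_\infty\to0$ as $z\to0$. This is the only use of the boundedness of $u$. Integration from $0$ to $z$ proves (5.2). ∎

## 6. PROOF OF THEOREMS 1 AND 2

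**The examples.** We first choose the parameters in Proposition 1.

For Theorem 1(ii), we have $4/p>1+2(1-1/r)$. Choose $\mu>1-1/r$ and $\varepsilon>0$ with $1+2\mu+2\varepsilon<4/p$. Then $\beta\in L^r(0,T)$. Since $p\ge2$, we have $\mu+\varepsilon<\frac12$, so (5.1) holds. By (a),

$$\|u_*(t)\|_{L^2(\Gamma)}\le C|t-t_0|^{-(1+2\mu+2\varepsilon)/4}.$$

Hence $u_*\in U_p\subset L^2(\Sigma)$.

For Theorem 2(ii), take $\mu=0$ if $N=n$, and $\mu=1$ if $N=n+2$. Then $\beta=1$ and $\alpha=N/2+\varepsilon$. As $m<m_*(N)$, we can choose $\varepsilon$ with $m(\alpha+\kappa)<N-1$. Then (5.1) holds and $u_*\in L^m(\Sigma)$.

In both cases, put $J_0(u)=\|Ku\|_a^2+\int_\Sigma h(u)$. Then $J_0(u_*)<\infty$. Since $h(u)\ge c|u|-C$,

$$\|Ku\|_a+\|Ku\|_{L^1(Q)}\le C(1+J_0(u)).\tag{6.1}$$

Let $M_1=2(J_0(u_*)+M+1)$. By (b), (c) and (6.1), we may fix $z$ so small that $\Lambda_z(y_*)\ge\frac34$ and

$$M_1|\Lambda_z(Ku)|\le\tfrac12(1+J_0(u))\quad\text{for all }u\in L^\infty(\Sigma).$$

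Now mollify the distribution $\Lambda_z$. In the stationary case we mollify in $x$ only, and obtain a function $b\in C_c^\infty(\omega)$. In the moving case we mollify in $(x,t)$, to one side in time, and obtain $b\in C_c^\infty(\mathcal O\cap\{t<t_0\})$.

By interior estimates, $|\int_Qbw-\Lambda_z(w)|\le\eta\|w\|_{L^1(Q)}$ for all $w\in K(L^1(\Sigma))$, where $\eta$ tends to zero with the radius of the mollifier. So, using (6.1) again, we can arrange that

$$\int_Qb\,y_*\ge\frac12,\qquad M_1\Big|\int_Qb\,Ku\Big|\le1+J_0(u)\quad\text{for all }u\in L^\infty(\Sigma).$$

The function $y_d=M_1b/(2\beta)$ is smooth, and

$$J(u)-J(0)=J_0(u)-M_1\int_Qb\,Ku .$$

This is at least $-1$ for bounded $u$, and at most $-M-1$ for $u=u_*$. Theorems 1(ii) and 2(ii) are proved.

**Proof of Theorem 1(i).** Define $p_0$ by $1/p_0=\frac34-\frac1{2r}$. Then $\frac43\le p_0<4$ and $p_0\le p$. By (2.4) and the Hardy–Littlewood–Sobolev inequality, $K$ is continuous from $U_{p_0}$, and hence from $U_p$, to $L^{2r'}(0,T;L^2(\Omega))$.

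By Hölder's inequality, the state cost is locally bounded on the latter space. Being convex, it is continuous there. So the truncations $u_j$ of any $u\in U_p$ satisfy $\limsup J(u_j)\le J(u)$. ∎

For Theorem 2(i) we need the following observation.

**LEMMA 4.** *Let $\beta$ be constant and let $\mathcal U$ be a linear space of controls. Let $u\in L^1(\Sigma)$. Suppose that there are $u_j\in\mathcal U$ with $\int h(u_j)\le\int h(u)$ and*

$$y^{u_j}=\tilde y_j+e_j,\qquad\limsup\int_Qg(x,t,\tilde y_j)\le\int_Qg(x,t,y^u),\qquad e_j\to0\text{ in }L^2(Q).$$

*Then $V(\mathcal U)\le J(u)$.*

*Proof.* For $0<\theta<1$,

$$y^{\theta u_j}=\theta\tilde y_j+(1-\theta)\Big(S(\cdot)y^0+\frac\theta{1-\theta}e_j\Big).$$

Convexity and (A) give $\limsup_jJ(\theta u_j)\le J(u)+C(1-\theta)$, with $C$ independent of $\theta$. Let $\theta\to1$. ∎

**Proof of Theorem 2(i).** In the second case of the statement put $m=1$. Every control of finite cost then lies in $L^m(\Sigma)$.

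If $N=n+2$, apply Lemmas 1 and 4 to the truncations of $u$, with $\tilde y_j=y^u$. From now on $g$ is independent of $t$.

We first smooth in time. Let $\varrho_\delta$ be a mollifier supported in $(0,\delta)$, and extend all functions by zero for $t<0$. Then

$$y^{\varrho_\delta*u}=\varrho_\delta*y^u+\big(Sy^0-\varrho_\delta*Sy^0\big),$$

and the last term tends to zero in $L^2(Q)$. By Jensen's inequality, $\int h(\varrho_\delta*u)\le\int h(u)$ and

$$\int_Qg(x,\varrho_\delta*y^u)\le\int_Qg(x,y^u)+\delta\int_\Omega g(x,0)\,dx .$$

By Lemma 4, it therefore suffices to prove $V_\infty\le J(u)$ when $u\in C^1([0,T];L^m(\Gamma))$ and $u(0)=0$.

Partition $\Gamma$ into cells of geodesic diameter at most $\delta$ and measure at least $c\delta^{n-1}$. Let $P_\delta$ replace a function by its mean on each cell. Then $P_\delta u$ is bounded, $\int h(P_\delta u)\le\int h(u)$, and $P_\delta u\to u$ in $C^1([0,T];L^m(\Gamma))$.

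If $B$ is continuous from $L^m(\Gamma)$ to $L^2(\Omega)$, then (2.5) and Lemma 4 finish the proof. By Lemma 1, the only remaining case is $m=m_*(n)=1$, that is, $n=2+2\kappa$.

In that case, the classical estimates for Green's function [9] show that the kernel $k(x,x^*)$ of $B$, where $x\in\Omega$ and $x^*\in\Gamma$, satisfies

$$|k|\le C|x-x^*|^{-n/2},\qquad|\nabla_{x^*}k|\le C|x-x^*|^{-n/2-1}.$$

Let $d(x)=\operatorname{dist}(x,\Gamma)$ and $E_\delta f=BP_\delta f-1_{\{d>\delta\}}Bf$. For $|x-x^*|\ge2\delta$, the kernel of $E_\delta$ is bounded by

$$C\delta|x-x^*|^{-n/2-1}+C1_{\{d\le\delta\}}|x-x^*|^{-n/2}.$$

For $|x-x^*|<2\delta$, it is bounded by $C\delta^{-n/2}\log(4\delta/d(x))$. These bounds have $L^2(dx)$ norm at most $C$, uniformly in $x^*$ and $\delta$. So the operators $E_\delta:L^1(\Gamma)\to L^2(\Omega)$ are uniformly bounded. They tend to zero on continuous functions, and hence strongly.

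Next, $B$ maps $L^1(\Gamma)$ into $L^{3/2}(\Omega)$, and $\|S(t)\|_{L^{3/2}\to L^2}\le Ct^{-n/12}$ with $n\le4$. Thus $Z$ is continuous from $C^1([0,T];L^1(\Gamma))$ to $L^2(Q)$. By (2.5),

$$y^{P_\delta u}=1_{\{d>\delta\}}y^u+\Big[E_\delta u+1_{\{d\le\delta\}}(Sy^0+Zu)+Z(P_\delta u-u)\Big].$$

The bracket tends to zero in $L^2(Q)$. The state cost of the first term exceeds that of $y^u$ by at most $T\int_{\{d\le\delta\}}g(x,0)\,dx$, which tends to zero. Lemma 4 applies. ∎

## 7. PROOF OF THEOREM 3

The controls of finite cost form the space

$$W=\{u\in L^m(\Sigma):\ Ku\in L^2(a)\},$$

with the norm $\|u\|_{L^m}+\|Ku\|_a$. It is isomorphic to a closed subspace of $L^m(\Sigma)\times L^2(a)$, so it is reflexive. Let $H$ be the closure of $L^\infty(\Sigma)$ in $W$.

The functional $J$ is differentiable, strictly convex and coercive on $W$. It has exactly one minimizer on $W$, and exactly one on each coset of $H$.

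Let $u\in W$ and $q=2a(y^u-y_d)$. Since $a$ is bounded by a summable function of $t$, the Schwarz inequality gives $q\in L^1(0,T;L^2(\Omega))$. By (2.3),

$$J'(u)v=\int_\Sigma\big(h'(u)-\tau^*\psi\big)v\qquad\text{for }v\in L^\infty(\Sigma).$$

Thus $u$ is an extremal if and only if $J'(u)$ vanishes on $H$, that is, if and only if $u$ minimizes $J$ on $u+H$. So the extremals are in one-to-one correspondence with $W/H$, and exactly one of them is optimal.

(i) We show that $H=W$. In the case of Theorem 1(i), and in that of Theorem 2(i) with $N=n+2$, the operator $K$ is continuous from $L^m(\Sigma)$ to $L^2(a)$, and truncation suffices.

In the remaining case $a$ is bounded and independent of $t$, so $\varrho_\delta*u\to u$ in $W$. For a control $v$ smoothed in this way, $P_\delta v\to v$ in $W$ by (2.5) and Lemma 1.

(ii) For fixed $z$, the functional $\Lambda_z\circ K$ is continuous on $L^1(\Sigma)$. Therefore (5.2) extends to $u\in H$, and $\Lambda_z(Ku)\to0$ as $z\to0$ for all such $u$. By (b), $u_*\in W\setminus H$. The cosets $\theta u_*+H$, $\theta\in\mathbb R$, are distinct, and each contains an extremal.

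(iii) Replace $a$ by $a+|x|^{2\alpha}$. By (a), we still have $y_*\in L^2(a)$. For bounded controls, (5.2) now reads

$$|\Lambda_z(Ku)|\le Cz^{\varepsilon/4}\|Ku\|_a .$$

The new weight is positive away from $x=0$. Hence, by interior estimates, each $\Lambda_z$ is continuous on $K(W)$ for the norm $\|\cdot\|_a$. In view of (b), $y_*$ does not belong to the closure $\mathcal R$ of $K(L^\infty(\Sigma))$ in $L^2(a)$.

Let $y_d\ne0$ be the component of $y_*$ orthogonal to $\mathcal R$. If $u\in U_P$ with $P>4$, then $Ku\in\mathcal R$ by (2.4), and so

$$J(u)=J(0)+\|Ku\|_a^2+\|u\|^m_{L^m}.$$

Hence $0$ is the only optimal control in $U_P$. It also minimizes $J$ on $H$, so it is an extremal. On the other hand,

$$J(\theta u_*)=J(0)-2\theta\|y_d\|_a^2+\theta^2\|y_*\|_a^2+\theta^m\|u_*\|_{L^m}^m .$$

Since $m>1$, this is less than $J(0)$ for small $\theta>0$. ∎
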